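# The Kernelized Neutral SVM Has Exponential Worst-Case Sample Complexity, Even on Neutral Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neutralized empirical risk minimization adds a convex neutralization term, with weight $\eta$, to a learning objective. We determine what this term costs when the labels are separable with margin $\gamma$ and already exactly neutral to the viewpoint. On such data the ordinary SVM is accurate and nearly neutral after $O(1/\gamma^2)$ samples. We show that for $\eta\le1$ the neutral SVM needs $\exp(\Theta(\eta/\gamma))$ samples in the worst case, up to factors polynomial in $1/\gamma$, with the best bounded kernel and regularization parameter. The same holds if its hinge surrogate is replaced by a linear one. Letting the kernel depend on the viewpoint does not change the bound for the hinge surrogate, but lowers it to $\exp(\Theta(\sqrt{\eta/\gamma}))$ for the linear one. The lower bounds concern the classification error and the +1/−1 neutrality risk of the returned classifier, and they allow overfitting. The input dimension is unrestricted, and the hard distribution depends on the kernel, the sample size and the range of regularization parameters.

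**Keywords:** neutrality, fairness, support vector machine, kernel, sample complexity, lower bound

## 1 Introduction

In neutralized empirical risk minimization (NERM), introduced by Fukuchi & Sakuma [7], the learner is given a *viewpoint hypothesis* $g$ and seeks an accurate *target hypothesis* $f$ whose sign is uncorrelated with that of $g$. Their neutral SVM replaces this correlation by a convex surrogate. Their bound on the relaxed neutrality risk has an excess term $1/\eta$, so it favors a large neutralization parameter $\eta$. It leaves open how much accuracy is lost, and whether a good kernel can recover it.

The surrogate sees the magnitudes of the scores, whereas neutrality concerns only their signs. This difference matters even when accuracy and neutrality are fully compatible.

**Example (Hiring).** Suppose that a linear score separates qualified from unqualified applicants, and that qualification is uncorrelated with a protected attribute. Suppose also that the two are negatively correlated among the clear-cut applicants and positively correlated among the borderline ones. The correct decisions are then neutral, but the scores are not, because the clear-cut applicants have scores about $1/\gamma$ times larger. To satisfy the surrogate and remain accurate, the learner must find a score that rises steeply at the threshold and then flattens. We show that kernel machines need exponentially many samples to learn such scores.

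**Our Contribution.** We obtain three results for separable, exactly neutral data. They cover the hinge surrogate of [7] and the linear surrogate that underlies covariance constraints [15].

First, we treat a bounded kernel chosen without knowledge of the viewpoint. Below $\exp(c\min(\eta,1)/\gamma)$ samples, the error can be nearly $1/2$, and the neutrality risk can be nearly $1/(1+\eta)$. For small $\eta$, adding the neutralization term can therefore raise the neutrality risk from almost $0$ to almost $1$. The error bound extends to the zero-covariance kernel SVM of Zafar et al. [15], which adds only one linear equation to the ordinary SVM (Section 4.1).

Second, we let the kernel depend on the viewpoint. The hinge surrogate still requires exponentially many samples in $\min(\eta,1)/\gamma$. The linear surrogate requires exponentially many in the square root of this quantity (Section 4.2).

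Third, we give kernels that attain these exponents (Section 4.3). For $\eta\le1$ and a small constant target error, the worst-case sample sizes are as follows, up to factors polynomial in $1/\gamma$.

| Surrogate | Kernel chosen before $g$ | Kernel chosen after $g$ |
|---|---|---|
| hinge | $\exp(\Theta(\eta/\gamma))$ | $\exp(\Theta(\eta/\gamma))$ |
| linear | $\exp(\Theta(\eta/\gamma))$ | $\exp(\Theta(\sqrt{\eta/\gamma}))$ |

As is usual for margin bounds, the dimension is unrestricted. Our hard distributions have finite support, but their dimension is very large.

## 2 Related Works

Lohaus et al. [10], Bendekgey & Sudderth [2] and Yao et al. [14] exhibit failures of convex fairness relaxations, and the latter two identify points far from the decision boundary as a cause. These works do not quantify how far a richer hypothesis class can repair the failure. Song et al. [13] study Fisher consistency of fairness-aware surrogates, including the hinge loss with a linear fairness term. Consistency is a population property, whereas our question concerns the sample size.

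The closest earlier work is that of Daniely, Linial & Shalev-Shwartz [5] on learning large-margin halfspaces from *noisy* labels. They consider kernel learners that nearly minimize the population surrogate risk over a norm ball. With $n=\exp(o(\gamma^{-2/7}))$ samples, such learners have approximation ratio $\Omega(1/(\gamma\,\mathrm{polylog}\,n))$. We borrow their plan: put unequal masses on two close layers, symmetrize the kernel, and control the score with Chebyshev polynomials. Long & Servedio [11] showed earlier that label noise defeats convex losses over a fixed set of features.

Our labels have no noise. The hinge neutralization term penalizes large scores of both signs, so it does resemble noise. The linear term does not, since it vanishes on a whole hyperplane of score vectors, and it has a different exponent. We also analyze the empirical minimizer itself, without assuming that it generalizes.

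For this purpose we symmetrize by Ramsey's theorem, in the manner of Brunel & Sucheston [4]. The resulting Gram matrices resemble those of rotation-invariant kernels in high dimension [6]. Our upper bounds use the kernel of Shalev-Shwartz et al. [12] and the polynomial approach of Birnbaum & Shalev-Shwartz [3]. The square-root saving from one-sided polynomial approximation is familiar from reliable learning [9].

## 3 Neutral SVM with Kernels

### 3.1 Neutral instances

Let $X$ be the unit ball of $\ell_2$, and let $g:X\to\{-1,1\}$ be a measurable viewpoint hypothesis. We write $v=g(x)$ and set $\mathrm{sgn}(0)=-1$. For a distribution $\rho$ on $X\times\{-1,1\}$, the error and the +1/−1 generalization neutrality risk of $f$ are

$$\mathrm{err}(f)=\Pr(\mathrm{sgn}f(x)\ne y),\qquad C_{\rm sgn}(f,g)=\big|\mathrm E[v\,\mathrm{sgn}f(x)]\big|.$$

**Definition 1 (neutral instance).** Let $0<\gamma<1$. The pair $(g,\rho)$ is *$\gamma$-neutral* if $\mathrm E[yv]=0$ and there are $u$ and $b$, with $\|u\|\le1$ and $|b|\le1$, such that $y(\langle u,x\rangle+b)\ge\gamma$ almost surely.

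On such an instance,

$$C_{\rm sgn}(f,g)\le2\,\mathrm{err}(f).\tag{1}$$

By the margin bound [1], both risks of the ordinary hard-margin linear SVM are therefore $O(1/(\gamma\sqrt n))$.

### 3.2 Optimization problem

A *kernel* is a positive semidefinite function $k$ on $X\times X$ with $k(x,x)\le1$. No continuity is assumed. Let $\phi(t)=\max(0,1-t)$. The surrogate $\psi$ is either the *hinge* $\psi=\phi$ or the *linear* function $\psi(t)=1-t$. Given $n$ i.i.d. examples and a score vector $\mathbf f\in\mathbb R^n$, put

$$N(\mathbf f)=\max_{\pm}\sum_{i=1}^n\psi(\pm v_if_i)-n,\qquad L(\mathbf f)=\sum_{i=1}^n\phi(y_if_i)+\eta N(\mathbf f).$$

A *solution* is a function $\hat f=h+b$, with $h$ in the Hilbert space of $k$ and $b\in\mathbb R$, that minimizes

$$L\big(\hat f(x_1),\dots,\hat f(x_n)\big)+\frac\lambda2\|h\|^2.\tag{2}$$

For the hinge surrogate, this is the primal neutral SVM of [7] in the feature space of $k$, up to an additive constant. For both surrogates,

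$$N(\mathbf f)\ge\Big|\sum_iv_if_i\Big|,\quad\text{with equality if $\psi$ is linear or }\mathbf f\in[-1,1]^n.\tag{3}$$

## 4 Sample Complexity Bounds

Fix $\varepsilon\in(0,1/2)$. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\varepsilon$. Let $\eta>0$ and $\bar\eta=\min(\eta,1)$.

Let $\Lambda$ be any compact subset of $(0,\infty)$. We say that a property *holds for all solutions* if, with probability at least $1-\varepsilon$ over the sample, it holds simultaneously for every $\lambda\in\Lambda$ and every solution. The learner may thus tune $\lambda$ within $\Lambda$ in any way. Both $k$ and $\Lambda$ may depend on $n$, $\gamma$ and $\eta$.

### 4.1 Kernels chosen before the viewpoint

**Theorem 1.** *Let $\psi$ be hinge or linear, let $k$ be any kernel, and suppose that*

$$C(1+\eta)^3\le n\le\exp(c\bar\eta/\gamma).$$

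*For each of the following properties, there is a $\gamma$-neutral instance, with $g$ a halfspace, on which the property holds for all solutions:*

- *(a)* $\mathrm{err}(\hat f)\ge\frac12-\varepsilon$;
- *(b)* $C_{\rm sgn}(\hat f,g)\ge\frac1{1+\eta}-\varepsilon$.

The *zero-covariance SVM* [15] minimizes (2) with a different data term. Let $\tilde v_i=v_i-\frac1n\sum_jv_j$. Then $L(\mathbf f)=\sum_i\phi(y_if_i)$ if $\sum_i\tilde v_if_i=0$, and $L(\mathbf f)=\infty$ otherwise. The proof of Theorem 1 also yields the following.

**Corollary 1.** *Let $k$ be any kernel and let $C\le n\le\exp(c/\gamma)$. There is a $\gamma$-neutral instance, with $y$ independent of $v$, on which $\mathrm{err}(\hat f)\ge\frac12-\varepsilon$ holds for all solutions of the zero-covariance SVM.*

### 4.2 Kernels chosen after the viewpoint

Since NERM is given $g$, the learner could build it into the kernel. To allow for this, fix a unit vector $x_*$ and the viewpoint $g_0(x)=\mathrm{sgn}(\frac12-\langle x,x_*\rangle)$ once and for all.

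**Theorem 2.** *Let $p=1$ if $\psi$ is hinge and $p=2$ if $\psi$ is linear. Let $k$ be any kernel, and suppose that*

$$C(1+\eta)^3\le n\le\exp\big(c(\bar\eta/\gamma)^{1/p}\big).\tag{4}$$

*Then there is a $\gamma$-neutral instance $(g_0,\rho)$ on which the following holds for all solutions:*

$$2\,\mathrm{err}(\hat f)\ge C_{\rm sgn}(\hat f,g_0)\ge\frac1{3+2\eta}-\varepsilon.$$

### 4.3 Upper bounds

Let $k_0(x,x')=1/(2-\langle x,x'\rangle)$. Let $k_g(x,x')$ equal $k_0(x,x')$ if $g(x)=g(x')$, and $0$ otherwise.

**Theorem 3.** *Assume one of the following:*

- *$p=1$, $k=k_0$, and $\psi$ is hinge or linear;*
- *$p=2$, $k=k_g$, and $\psi$ is linear.*

*Let $\lambda=\sqrt n$ and $n\ge C\gamma^{-4}\exp(C(\eta/\gamma)^{1/p})$. On every $\gamma$-neutral instance, with probability at least $1-\varepsilon$, every solution satisfies $C_{\rm sgn}(\hat f,g)\le2\,\mathrm{err}(\hat f)\le\varepsilon$.*

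These theorems also limit the tuning of $\eta$. For small $\gamma$ and a sample size that is a sufficiently large polynomial in $1/\gamma$, the neutral SVM tolerates $\eta$ up to order $\gamma\log n$. For larger $\eta\le1$ it has constant worst-case error. In the tolerable range, the term $1/\eta$ in the bound of [7] is at least of order $1/(\gamma\log n)$.

## 5 Construction of the Hard Instances

We assume (4), with $p=1$ for Theorem 1 and $p=\eta=1$ for Corollary 1. Set

$$\beta=\varepsilon^2/8,\qquad\delta=\varepsilon^2/100,\qquad s=8\gamma/\delta,$$

and let $D$ be the least even integer with $D\ge\log_2n$. By choosing $c$ small, we can make $sD^p/\bar\eta$ smaller than any prescribed constant.

### 5.1 Near and far levels

Examples will lie at *levels* $r\in[-1,1]$, with label $\mathrm{sgn}(r)$. We call $\pm s$ the *near* levels. The next lemma supplies the *far* levels $r_1,\dots,r_D$.

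**Lemma 1.** *Let $p\in\{1,2\}$ and $sD^p\le1/8$. There are points $r_j\in[-1,1]$ with $|r_j|\ge2s$, and weights $\mu_j\ge1/(2D^2)$ with sum $1$, such that every polynomial $P$ of degree at most $D$ satisfies*

$$|P(s)-P(-s)|\le11sD^p\Big(|P(s)|+|P(-s)|+\sum_{j=1}^D\mu_j|P(r_j)|\Big).$$

*For $p=1$, the points and weights are symmetric about $0$. For $p=2$, all the points are negative.*

This lemma is the source of the two exponents. The linear surrogate controls the far scores when $yv$ has the same sign at all far levels. If the kernel cannot use $v$, we may set $v=-y$ on both sides of the threshold. Within a single viewpoint group, only one side is available.

### 5.2 Types

A *type* consists of a location, a label and a viewpoint. A location is a level or a special point called the *atom*. We give $(y,v)$ the law

$$\Pr(y,v)=(1+y\bar y+v\bar v)/4,$$

so that $\mathrm E[y]=\bar y$, $\mathrm E[v]=\bar v$ and $\mathrm E[yv]=0$. There are three designs, each with an auxiliary number $\theta$.

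| Design | Used for | $\bar v$ | $\bar y$ | $\theta$ | Viewpoint at far levels |
|---|---|---|---|---|---|
| A | Theorem 1(a), Corollary 1 | $0$ | $\varepsilon/2$ | $\varepsilon/2$ | $v=-y$ |
| B | Theorem 1(b) | $\frac1{1+\eta}-\frac\varepsilon2$ | $1-\bar v$ | $\varepsilon/2$ | $v=-y$ |
| C | Theorem 2 | $\frac1{3+2\eta}-\frac\varepsilon2$ | $1-\bar v$ | $1$ | $v=1$ |

In B and C we may assume $\bar v\ge\varepsilon/2$, since the claimed bound is otherwise negative.

The far level $r_j$ receives mass $\beta\mu_j$. The remaining mass of each class $(y,v)$ goes to the near level $ys$, with one exception: in design C, the class $(1,-1)$ goes to the atom.

The near examples of class $(1,1)$ have mass at least $\varepsilon/8$, and so do those of class $(-1,1)$. Level $s$ outweighs level $-s$ by at least $\varepsilon/2$. The total near mass $\pi_0$ satisfies

$$\pi_0\ge M+\varepsilon^2/8,\qquad M:=\max\{1-\theta\bar y+\eta\theta\bar v,\ 1-2\theta\bar y+\theta^2\}.\tag{5}$$

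Indeed, in A and B we have $\pi_0=1-\beta$ and $\bar y-\eta\bar v\ge\theta$, so $M\le1-\varepsilon^2/4$. In C we have $\pi_0=(1+\bar v)/2-\beta$ and $M\le(2+\eta)\bar v$, so $\pi_0-M\ge3\varepsilon/4-\beta$.

Call a sequence of $n$ types *typical* if its vector of counts is within $n^{2/3}$ of its mean in $\ell_1$ distance. There are at most $D+4$ types, so the expected distance is at most $\sqrt{(D+4)n}$. A sample is therefore typical with probability at least $1-\varepsilon/2$.

**Lemma 2.** *For a typical sample, the data term $L$ of Theorem 1, Corollary 1 or Theorem 2 has the following properties in the corresponding design.*

1. *$L(\mathbf f)\ge\sum_i\phi(y_if_i)$, $L(\mathbf 0)=n$, and $L(\theta\mathbf 1)\le(M+\delta)n$.*
2. *$L$ attains its minimum $L^*\le n^{2/3}$ at a vector $\mathbf f^*\in[-2,2]^n$ that differs from $\mathbf y$ on at most $5n^{2/3}$ examples, all of them near.*
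3. *If $L(\mathbf f)\le n$, then $\sum_{\rm far}|f_i|\le4\sum_{\rm near}|f_i|+8n/\bar\eta$.*

### 5.3 Ideal features

Write $t(r)=\delta(1+r)/2\in[0,\delta]$.

**Definition 2 (ideal features).** Take numbers $\kappa_j\ge0$ with $\sum_{j\ge1}\kappa_j\le\kappa\le1$, and vectors $\Phi_\circ,\Phi_*$ of norm at most $1$. Let the vectors $e_j,e'_i$ be orthonormal and orthogonal to $\Phi_\circ$ and $\Phi_*$. An example at the atom has feature vector $\Phi_*$. If example $i$ is at level $r$ and $t=t(r)$, its feature vector is

$$\Phi_i=\Phi_\circ+\sum_{j\ge1}\sqrt{\kappa_j}\,t^je_j+\sigma_ie'_i,\qquad\sigma_i^2=\kappa-\sum_{j\ge1}\kappa_jt^{2j}.$$

The direction $e'_i$ is private to example $i$, and $(1-\delta)\kappa\le\sigma_i^2\le\kappa$. These directions let the learner memorize the sample. This option limits the norm of a solution, however small $\lambda$ is.

**Proposition 1.** *With ideal features and a typical sample, every solution for every $\lambda>0$ gives a positive score to a new example at either near level.*

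### 5.4 Reduction of an arbitrary kernel

**Proposition 2.** *For every kernel $k$ and every $\varrho>0$, there are ideal features and a finitely supported $\gamma$-neutral instance, generated by drawing a type and then an input, with the following property. With probability at least $1-\varrho$, the Gram matrix of $n+1$ independent examples is entrywise within $\varrho$ of the ideal Gram matrix for their types. The viewpoint is a halfspace in designs A and B, and it is $g_0$ in design C.*

By the two propositions, the learned classifier is positive on almost all near examples, whatever their labels. This gives the lower bounds. All proofs are in the appendices.

## 6 Conclusion

We determined the worst-case sample complexity of kernel SVMs with a hinge or linear neutralization term on separable, neutral data, for $\eta\le1$ and up to constants in the exponent and factors polynomial in $1/\gamma$. Both terms make an easy problem exponentially expensive. Access to the viewpoint reduces the exponent for the linear term only.

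Our instances use very high dimension, and the lower bounds do not cover a kernel tailored to a fixed moderate dimension. That case, other convex surrogates, and the exact dependence on $\eta>1$ remain open here.

## A Proof of Lemma 1

Let $T_D$ be the Chebyshev polynomial. For even $D$ we have $T_D(r)=\pm\cos(D\arcsin r)$. Its zeros $z$ therefore satisfy $|z|\ge1/D$ and $|T_D'(z)|\ge D$. Comparing coefficients of $r^2$ gives $\sum_zz^{-2}=D^2$.

If $W$ has degree $D$ and simple zeros $r_j\ne\pm s$, partial fractions give

$$\frac{P(s)}{W(s)}-\frac{P(-s)}{W(-s)}=\sum_j\frac{2sP(r_j)}{W'(r_j)(s^2-r_j^2)}.\tag{6}$$

In both cases below $|r_j|\ge2s$, so $|s^2-r_j^2|\ge\frac34r_j^2$.

For $p=1$, take $W=T_D$ and $\mu_j=(Dr_j)^{-2}$. The $j$-th term of (6) is at most $\frac83sD\mu_j|P(r_j)|$ in absolute value. Since $W(s)=W(-s)\in[-1,1]$, the claim follows.

For $p=2$, take $W(r)=T_{2D}(\sqrt{-r})=\prod_j(1-r/r_j)$. Its zeros are $r_j=-z_j^2$, where the $z_j\ge1/(2D)$ are the positive zeros of $T_{2D}$. Thus $\sum_j|r_j|^{-1}=2D^2$ and $|W'(r_j)|\ge D/z_j$. Put $\mu_j=1/(2D^2|r_j|)$. The coefficient of $P(r_j)$ in (6) has absolute value at most

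$$\frac{8s}{3Dz_j^3}\le\frac{16s}{3z_j^2}\le11sD^2\mu_j.$$

Finally, $1-2sD^2\le W(\pm s)\le e^{2sD^2}$, so $|1/W(\pm s)-1|\le3sD^2$. Substituting into (6) proves the claim. ∎

## B Proof of Lemma 2

**Penalized problems.** By (3),

$$L(\theta\mathbf 1)=n-\theta\sum_iy_i+\eta\theta\Big|\sum_iv_i\Big|\le Mn+(1+\eta)n^{2/3}.$$

Together with (4), $N\ge0$ and $N(\mathbf 0)=0$, this proves property 1.

Let $\Sigma=\sum_iy_iv_i$, so that $|\Sigma|\le n^{2/3}$. Each sign of $y_iv_i$ occurs on more than $5n^{2/3}$ near examples. For linear $\psi$, double $y_i$ on $|\Sigma|$ near examples with $y_iv_i=-\mathrm{sgn}\,\Sigma$. The resulting vector has $L=0$.

For hinge $\psi$, clipping the scores to $[-1,1]$ does not increase $L$. On this cube,

$$L(\mathbf f)=\sum_i|f_i-y_i|+\eta\Big|\sum_iv_if_i\Big|\ge\bar\eta|\Sigma|.$$

If $\eta\le1$, equality holds at $\mathbf y$. If $\eta>1$, it holds after replacing $y_i$ by $0$ on $|\Sigma|$ near examples with $y_iv_i=\mathrm{sgn}\,\Sigma$. This proves property 2.

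Suppose that $L(\mathbf f)\le n$. For hinge $\psi$, we have $\phi(t)+\phi(-t)\ge|t|$, so

$$\sum_i|f_i|\le2(N(\mathbf f)+n)\le4n/\bar\eta.$$

For linear $\psi$, every example that is not near has $y_iv_i=-1$. In design C this uses the negativity of the far levels. For all such examples,

$$|f_i|\le y_if_i+2\phi(y_if_i)=-v_if_i+2\phi(y_if_i).\tag{7}$$

Summing over them gives $\sum_{\rm far}|f_i|\le\sum_{\rm near}|f_i|+n/\eta+2n$. This proves property 3.

**Zero-covariance SVM.** Constant vectors are feasible, which gives property 1. In design A, $|\sum_iv_i|\le n^{2/3}$. Hence $\tilde v_i$ has the sign of $v_i$, $|\tilde v_i|\in[\frac12,2]$, and $|\sum_i\tilde v_iy_i|\le2n^{2/3}$.

We can cancel the last sum by multiplying $y_i$ by factors in $[1,2]$ on at most $5n^{2/3}$ near examples. This gives property 2 with $L^*=0$. Multiplying (7) by $|\tilde v_i|$, summing over the far examples and using the constraint gives $\frac12\sum_{\rm far}|f_i|\le2\sum_{\rm near}|f_i|+4n$. This is property 3. ∎

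## C Proof of Proposition 1

Let $(w,b)$ be a solution. Since $w$ lies in the span of the training features, a new example at level $r$ has score

$$F(r)=\alpha_0+\sum_{j\ge1}\alpha_jt(r)^j,\qquad\alpha_0=b+\langle w,\Phi_\circ\rangle,\quad\alpha_j=\sqrt{\kappa_j}\langle w,e_j\rangle.$$

A training example $i$ at level $r$ has score $f_i=F(r)+\xi_i$, where $\xi_i=\sigma_i\langle w,e'_i\rangle$. Comparison with the zero function gives $L(\mathbf f)\le n$.

**Step 1: the norm is bounded.** Suppose that $\kappa>0$. The vector $\mathbf f^*$ equals $1$ at the atom, so it can be realized with bias $1$ and the private directions alone. This takes squared norm at most $9n/((1-\delta)\kappa)$. Since $\mathbf f^*$ minimizes $L$, the solution cannot have larger norm. Therefore

$$\sum_{j\ge1}\alpha_j^2+\sum_i\xi_i^2\le\kappa\|w\|^2\le10n.$$

This also holds when $\kappa=0$. It follows that $\sum_i|\xi_i|\le4n$. By Cauchy–Schwarz, the truncation $P$ of the series for $F$ at degree $D$ satisfies $|F-P|\le\sqrt{10n}\,2^{-D}\le4/\sqrt n$ on $[-1,1]$.

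**Step 2: the near levels have almost equal scores.** Put

$$B=\max(|F(s)|,|F(-s)|),\qquad\Delta=|F(s)-F(-s)|.$$

In this step, $C_1,C_2,C_3$ depend only on $\varepsilon$, and not on the constants in (4).

Each near level holds at least $\varepsilon n/16$ examples, and the sum of $1-y_if_i$ over them is at most $n$. Step 1 then gives $F(s)\ge-C_1$ and $F(-s)\le C_1$. Hence $B\le\Delta+C_1$.

Level $r_j$ holds at least $\beta\mu_jn/2$ examples, because the sample is typical and $\mu_j\ge1/(2D^2)$. Property 3 of Lemma 2 and Step 1 give

$$\sum_j\mu_j|F(r_j)|\le C_2(B+1/\bar\eta).$$

Applying Lemma 1 to $P$, we obtain

$$\Delta\le C_3\,sD^p(\Delta+1/\bar\eta)+8/\sqrt n.$$

For suitable constants in (4), this implies $\Delta\le\delta$.

**Step 3: both scores are positive.** Suppose not. Then $F(s)\le\delta$. Level $s$ holds more examples than level $-s$, so the average of $y_iF(y_is)$ over the near examples is at most $\delta$.

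Let $n_0\ge(\pi_0-\delta)n$ be the number of near examples, and let $\zeta$ be the average of $y_i\xi_i$ over them. Put $\tau=\kappa/\lambda$ and

$$H=\min_{\omega\in\mathbb R}\Big\{\phi(\omega)+\frac{\omega^2}{2\tau}\Big\}>0.$$

The minimum is attained at some $\omega\in[0,1]$. If $\kappa=0$, then $\zeta=0$, and we set $\omega=0$ and $H=1$ and omit the quadratic terms below.

The hinge losses of the near examples sum to at least $n_0(1-\delta-\zeta)$. Since $L^*\le\delta n_0$ and $L(\mathbf f)\ge L^*$,

$$L(\mathbf f)-L^*\ge n_0\max(0,1-2\delta-\zeta).$$

Moreover, $\frac\lambda2\|w\|^2\ge n_0\zeta^2/(2\tau)$. Rescaling $\zeta$ by $1-2\delta$ shows that the objective of the solution is at least

$$L^*+(1-2\delta)^2n_0H\ \ge\ L^*+(\pi_0-5\delta)nH.\tag{8}$$

Now realize the scores $(1-\omega)\theta\mathbf 1+\omega\mathbf f^*$ with bias $\theta$ and the private directions alone. This is possible because $\theta=f^*_i=1$ at the atom. By property 2 of Lemma 2,

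$$\|\mathbf f^*-\theta\mathbf 1\|^2\le(1-2\theta\bar y+\theta^2)n+47n^{2/3}\le(M+\delta)n.$$

By convexity of $L$ and property 1, the objective of this competitor is at most

$$L^*+(1-\omega)(M+\delta)n+\frac{\omega^2(M+\delta)n}{2\tau(1-\delta)}\ \le\ L^*+(M+3\delta)nH.$$

This is smaller than (8), by (5) and $8\delta<\varepsilon^2/8$. We have a contradiction. ∎

## D Proof of Proposition 2

We use the product Ramsey theorem [8, Section 5.1]: for all $d$ and $q$, and every finite coloring of $\binom{\mathbb N}2^d$, there are sets $A_1,\dots,A_d$ of size $q$ such that $\prod_l\binom{A_l}2$ is monochromatic.

Fix a large integer $m$, and take orthonormal vectors $e_{l,j}\in\ell_2$ orthogonal to $x_*$. Encode a list $a\in\mathbb N^{2m}$ of categorical attributes by the unit vector

$$x(a)=(2m)^{-1/2}\sum_{l=1}^{2m}e_{l,a_l}.$$

**Step 1: a homogeneous grid.** An element of $\binom{\mathbb N}2^{2m}$ describes a box with $2^{2m}$ corners. Color it by the Gram matrix of $x_*$ and its corners, listed lexicographically, with entries rounded to multiples of $1/q$. Take monochromatic sets of size $q+1$, and delete the largest element of each to obtain $A_1,\dots,A_{2m}$.

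Any $a,a'\in\prod_lA_l$ are corners of a common box: where $a_l=a'_l$, complete the pair with the deleted element. Their positions in this box depend only on the pattern of relations $<,=,>$ between their coordinates. So, up to an error $1/q$, the value $k(x(a),x(a'))$ depends only on this pattern, and $k(x(a),x_*)$ is constant.

These finitely many values converge along a subsequence of $q\to\infty$. The limits define a positive semidefinite kernel $K$ on $\mathbb N^{2m}\cup\{*\}$, bounded by $1$. Let $\Psi$ be its feature map.

**Step 2: only equalities matter.** Fix $l$, $a$ and $a'$, and let $\Psi_j$ be the feature vector of $a$ with its $l$-th attribute changed to $j$. By symmetry of the inner product, $\langle\Psi_j,\Psi_{j'}\rangle$ is the same for all $j\ne j'$. The averages of $\Psi_j$ over $\{1,\dots,J\}$ and over $\{J+2,\dots,2J+1\}$ are therefore at distance $O(J^{-1/2})$.

Take their inner products with the feature vector of $a'$ with its $l$-th attribute changed to $J+1$. Letting $J\to\infty$ shows that exchanging $<$ and $>$ in coordinate $l$ does not change $K$.

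Thus $K(a,a')=G(\{l:a_l=a'_l\})$ for a set function $G$. By Möbius inversion, write $G(T)=\sum_{S\subseteq T}\kappa_S$. For a fixed $S$, let

$$Z_j=\sum_{a_S\in\{1,2\}^S}(-1)^{\sum_{l\in S}a_l}\,\Psi(a_S,j,\dots,j),$$

where all attributes outside $S$ equal $j$. For $j\ne j'$,

$$\langle Z_j,Z_{j'}\rangle=2^{|S|}\sum_{T\subseteq S}(-1)^{|S\setminus T|}G(T)=2^{|S|}\kappa_S.$$

The squared norm of the average of $Z_1,\dots,Z_J$ tends to this value, so $\kappa_S\ge0$. Also, $\sum_S\kappa_S=K(a,a)\le1$.

For $S=\emptyset$, applying Cauchy–Schwarz to the same average gives $K(a,*)^2\le\kappa_\emptyset K(*,*)$. Hence there are vectors with

$$\|\Phi_\circ\|^2=\kappa_\emptyset,\qquad\|\Phi_*\|^2=K(*,*),\qquad\langle\Phi_\circ,\Phi_*\rangle=K(a,*).$$

**Step 3: the inputs.** Put $I_l=\sum_{S\ni l}2^{-|S|}\kappa_S$, so that $\sum_lI_l\le1/2$. Call the $m$ attributes with the smallest $I_l$ *active*. Each has $I_l\le1/(2m)$. Fix a special symbol $a^\circ_l\in A_l$ for every active $l$.

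To draw an input at level $r$, choose the attributes independently. An active attribute equals $a_l^\circ$ with probability $t(r)$, and is otherwise uniform on $A_l\setminus\{a^\circ_l\}$. An inactive attribute is uniform on $A_l$. The input at the atom is $x_*$. In design C, the viewpoint is then given by $g_0$.

In designs A and B, make one modification. Split the symbols of one inactive attribute $l$ into nearly equal parts $A_l^+$ and $A_l^-$, and draw that attribute uniformly from the part indicated by $v$. The viewpoint is then the halfspace with normal vector $\sum_{j\in A_l^+}e_{l,j}-\sum_{j\in A_l^-}e_{l,j}$.

**Step 4: the Gram matrix.** With probability $1-O(n^2m/q)$, the $n+1$ examples share no symbols other than special ones. For two examples at levels $r$ and $r'$, let $T$ be the set of attributes on which both have the special symbol. It contains each active attribute independently with probability $z=t(r)t(r')\le1/4$.

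Let $\kappa_j$ be the sum of $\kappa_S$ over all sets $S$ of $j$ active attributes. Then $\mathrm E\,G(T)=\kappa_\emptyset+\sum_{j\ge1}\kappa_jz^j$. Summing over sets of active attributes, we also have

$$\mathrm{Var}\,G(T)\le\sum_{S\cap S'\ne\emptyset}\kappa_S\kappa_{S'}z^{|S\cup S'|}\le\sum_{l\text{ active}}I_l^2\le\frac1{4m}.$$

The diagonal value of $K$ on the grid is $\kappa_\emptyset+\kappa$, where $\kappa=\sum_{S\ne\emptyset}\kappa_S$. These means and diagonal values are the inner products in Definition 2. By Chebyshev's inequality, taking first $m$ and then $q$ large gives the required approximation with probability at least $1-\varrho/2$.

**Step 5: the margin.** Let

$$u=(2m)^{-1/2}\sum_{l\text{ active}}e_{l,a_l^\circ}+x_*/\sqrt2,\qquad b=-\delta/4.$$

Then $\|u\|=1$, and the atom has margin at least $\gamma$. At level $r$, the variable $\langle u,x\rangle+b$ has mean $\delta r/4$ and variance at most $1/(16m)$. Moreover, $|\delta r/4|\ge\delta s/4=2\gamma$.

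Within each type, condition on this variable being within $\gamma$ of its mean. The margin is now at least $\gamma$, and the law of the types is unchanged, so the instance is $\gamma$-neutral. For large $m$, conditioning changes the law of $n+1$ examples by at most $\varrho/2$ in total variation. ∎

## E Proofs of Theorem 1, Corollary 1 and Theorem 2

We first show that there is $\varrho>0$ such that the conclusion of Proposition 1 remains true, for all $\lambda\in\Lambda$, whenever the Gram matrix of the sample and the new example is within $\varrho$ of an ideal one.

The ideal Gram matrices for a given type sequence form a compact set. Indeed, their parameters range over a compact set in the product topology, and the entries are continuous because $t(r)\le\delta$. There are also only finitely many type sequences.

If the claim failed, there would thus be one typical sequence, Gram matrices $G_\nu$ converging to an ideal matrix, parameters $\lambda_\nu\to\lambda\in\Lambda$, and solutions $(w_\nu,b_\nu)$ whose score on the new near example is nonpositive. Represent the examples by the columns of $G_\nu^{1/2}$, which converge.

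The objective values are at most $n$, so the $w_\nu$ are bounded. Since both labels occur, the $b_\nu$ are bounded too. For the penalized problems, any limit point is a solution for the ideal matrix, by continuity. Its score on the new example is nonpositive, contrary to Proposition 1.

A limit point is also a solution for the zero-covariance SVM. Its constraint is $\langle w,\sum_i\tilde v_i\Phi_i\rangle=0$, which passes to the limit. If $\kappa>0$, the limiting normal vector is nonzero, so every feasible point of the limiting problem is a limit of feasible points. If $\kappa=0$, all ideal features coincide, and the optimum is attained by a constant function, which is feasible for every $\nu$. This proves the claim.

Apply Proposition 2 with such a $\varrho\le\varepsilon\beta/2$. By Markov's inequality, with probability at least $1-\varepsilon$ the sample is typical and the approximation fails for a new example with conditional probability at most $\beta$. The far levels have mass $\beta$. Hence every solution, for every $\lambda\in\Lambda$, satisfies

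$$\Pr(\hat f(x)\le0,\ x\ne x_*)\le2\beta.$$

In design A this gives $\mathrm{err}(\hat f)\ge(1-\bar y)/2-2\beta\ge\frac12-\varepsilon$. There, $y$ and $v$ are independent because $\bar v=0$.

In designs B and C, recall that $v=-1$ at the atom. Therefore

$$\mathrm E[v\,\mathrm{sgn}\hat f(x)]\ge\bar v-4\beta\ge\bar v-\varepsilon/2.$$

Substituting the values of $\bar v$ and using (1) completes the proofs. ∎

## F Proof of Theorem 3

**Step 1: a polynomial.** Let $m$ be the least odd integer with $m^p\ge112\eta/(\varepsilon\gamma)$, and let $V(z)=T_m(z)/(mz)$. This is an even polynomial with real zeros and $|V(0)|=1$, so $|V|\ge1$ on the imaginary axis. The identity $|T_m(\sin\vartheta)|=|\sin m\vartheta|$ gives $|V(z)|\le\min(1,1/(mz))$ on $(0,1]$ and $|V|\ge2/\pi$ on $[0,1/m]$.

Define the polynomial $U(z)=V(z)^2$ if $p=1$, and $U(z)=V(\sqrt z)^4$ if $p=2$. For $z\in(0,1]$,

$$0\le U(z)\le\min\{1,(m^pz)^{-2}\},\qquad U(-z)\ge U(z).$$

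In addition, $U\ge1/7$ on $[0,m^{-p}]$. Put $\gamma'=\gamma/2$ and

$$Q(z)=\int_0^zU\Big/\int_0^{\gamma'}U.$$

The denominator is at least $\min(\gamma',m^{-p})/7$, and $\int_{\gamma'}^1U\le\min(2m^{-p},m^{-2p}/\gamma')$. With $A=14/(m^p\gamma')\le\varepsilon/(4\eta)$, we conclude that

$$1\le Q\le1+A\ \text{ on }[\gamma',1],\qquad Q\le-1\ \text{ on }[-1,-\gamma'].$$

**Step 2: a competitor.** Let $z=(\langle u,x\rangle+b)/2$, with $u$ and $b$ from Definition 1. We construct $f^\circ$ such that

$$yf^\circ\ge1\ \text{ almost surely},\qquad\max_\pm\mathrm E\,\psi(\pm vf^\circ)-1\le A.\tag{9}$$

For $p=1$, take $f^\circ=Q(z)$. Since $Q$ is odd, $yf^\circ\in[1,1+A]$. Now (9) follows because $\psi$ is 1-Lipschitz and $\mathrm E\,\psi(\pm vy)=1$.

For $p=2$, let $f_1=vQ(vz)$ and $f_2=-vQ(-vz)$. Both satisfy $yf_j\ge1$. Neutrality gives $\Pr(vz>0)=1/2$, so $\mathrm E[vf_1]\le A$ and $\mathrm E[vf_2]\ge-A$. Some convex combination $f^\circ$ therefore has $|\mathrm E[vf^\circ]|\le A$, which is (9).

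Since $k_0=\sum_j2^{-j-1}\langle x,x'\rangle^j$, every polynomial $R=\sum_jR_j\zeta^j$ satisfies

$$\|R(\langle u,\cdot\rangle)\|_{k_0}^2\le\sum_j2^{j+1}R_j^2\le2\max_{|\zeta|=\sqrt2}|R(\zeta)|^2.$$

On the complex disc of radius $2$ we have $|U|\le e^{O(m)}$, and hence $|Q|\le e^{O(m)}/\gamma$. For $k_g$, the squared norms on the two viewpoint groups add. In both cases, $\|f^\circ\|\le e^{O(m)}/\gamma$.

**Step 3: the risks.** We have $|f^\circ|\le\|f^\circ\|$ pointwise. By (9) and Chebyshev's inequality, with probability at least $1-\varepsilon/2$ the scores of $f^\circ$ satisfy $N/n\le A+C(1+\|f^\circ\|)/\sqrt n$. Comparing a solution with $f^\circ$ gives

$$\frac1n\sum_i\phi(y_i\hat f(x_i))\le\frac\varepsilon4+\frac{C\eta(1+\|f^\circ\|)+\|f^\circ\|^2}{\sqrt n}.$$

Comparing it with zero gives $\|h\|\le r:=\sqrt2\,n^{1/4}$.

By the Rademacher bound for the ramp loss [1], with probability at least $1-\varepsilon/2$, every $f=h+b$ with $\|h\|\le r$ satisfies

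$$\mathrm{err}(f)\le\frac1n\sum_i\phi(y_if(x_i))+\frac{C(r+1)}{\sqrt n}.$$

The bias need not be bounded here, because truncating it to $[-r-1,r+1]$ leaves the ramp loss unchanged. For the stated sample size, the last two displays give $\mathrm{err}(\hat f)\le\varepsilon/2$. Inequality (1) completes the proof. ∎
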